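\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\hmu}{\hat{\boldsymbol\mu}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\ZZ}{\mathbf{Z}}

\title{A Short Proof of the Long-Tail Performance Gap\\ under Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bolatov et al.\ (2023) on the gap between linear and mixture discriminant analysis in a Gaussian mixture with a rare subpopulation. A monotonicity argument bounds the error of every linear classifier from below. The mixture classifier is the Bayes rule for identifying the component in the fitted model, so its error can be bounded from above by comparison with the nearest-center rule. The only statistical input is the variance of a sample mean. The resulting bound holds for every sample size, has explicit constants, and removes a logarithmic factor from the original one.
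\end{abstract}

\section{Introduction}

Classical learning theory warns against fitting unusual training examples. The \textbf{long-tail theory} of Feldman~\cite{feldman} gives a reason to fit them anyway: they may come from rare subpopulations that will be met again at test time.

Bolatov et al.~\cite{bolatov23} illustrated this with three Gaussians of covariance $\sigma^2\mathbf{I}$ in $\mathbb{R}^d$. The positive class is centered at $\bmu$. A fraction $p>1/2$ of the negative class is centered at $-\bmu$, and the rest at $3\bmu$. Their main result \cite[Theorem~1]{bolatov23} compares linear discriminant analysis (LDA) with mixture discriminant analysis (MDA), both trained on a sample $S$ of size $n$:
\begin{equation}
\E_{S}\left[\err[h_S^{\mathrm{LDA}}]-\err[h_S^{\mathrm{MDA}}]\right]
\ge\frac{1-p}{2}-\exp\left(-\frac{\|\bmu\|^2}{2\sigma^2}\right)+\widetilde{O}\left(\sqrt{\frac dn}\right).
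\label{eq:original}
\end{equation}
The last term may be negative, and it treats $\bmu$, $\sigma$, and $p$ as constants \cite[Appendix~A.1]{bolatov23}. Their proof expresses the two errors through seven values of the normal distribution function and compares these by four applications of the mean value theorem. To pass to the trained classifiers, it estimates a moment-generating function and invokes a result of Jin et al.~\cite{jin} on norm-subGaussian vectors.

Pak et al.~\cite{pak} continued this study and also considered overspecified classifiers.\footnote{We had access only to the abstract of \cite{pak}. The proof in \cite{bolatov23} is the only earlier proof of \eqref{eq:original} that we have seen.} Closest in method to our argument is the later work of Bolatov et al.~\cite{bolatov25}, who bound the error of overspecified MDA through total variation distance when each class is a single Gaussian. The underlying principle is classical: a Bayes rule for an approximately correct model is approximately optimal \cite[Chapter~2]{dgl}. We use the same principle, together with the familiar fact that a half-space cannot give alternating labels to three collinear points.

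In this paper, we show that these two ideas yield a stronger form of \eqref{eq:original} without computing the error or the decision boundary of either classifier. The key is to apply the Bayes principle to the \emph{mixture component} rather than to the class label. Every fact we need is proved in Appendix~\ref{app:proofs}.

\section{Data Generating Model}

\paragraph{Motivating Example.} Suppose first that there is no noise and $\bmu\ne\mathbf{0}$. The data are then the points $-\bmu,\bmu,3\bmu$ with labels $-1,+1,-1$. A linear classifier mislabels at least one of them, which costs at least the smallest mass, $(1-p)/2$. A rule that picks the nearest center makes no mistakes. Our proof follows this picture.

\paragraph{Notation.} We write $\Phi$ for the standard normal distribution function, $\|\cdot\|$ for the Euclidean norm, and $f(\xx;\mathbf{c})$ for the density of $\mathcal{N}(\mathbf{c},\sigma^2\mathbf{I})$. Throughout, $\ZZ\sim\mathcal{N}(\mathbf{0},\mathbf{I})$ in $\mathbb{R}^d$, and all sets and decision rules are measurable.

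\paragraph{The Model.} Fix $\bmu\in\mathbb{R}^d$, $\sigma>0$, and $p\in(1/2,1)$, and put
\[
q:=1-p,\qquad \nu:=\|\bmu\|/\sigma .
\]
Let the component $A$ be independent of $\ZZ$ and take the values $-1,1,3$ with probabilities
\[
w_{-1}=p/2,\qquad w_1=1/2,\qquad w_3=q/2 .
\]
The distribution $\mathcal{D}$ of \cite{bolatov23} is the law of $(\XX,Y)$, where
\[
\XX=A\bmu+\sigma\ZZ,\qquad
Y=\begin{cases}+1&\text{if }A=1,\\-1&\text{otherwise.}\end{cases}
\]

\section{Classifiers}

The error of $h:\mathbb{R}^d\to\{-1,+1\}$ is $\err[h]:=\Pr_{\mathcal{D}}[h(\XX)\ne Y]$. As in \cite{bolatov23}, the learner knows $\sigma$ and $p$, receives $S=\{(\XX_i,Y_i)\}_{i=1}^n\sim\mathcal{D}^n$, and estimates $\bmu$ by the method of moments:
\begin{equation}
\hmu:=\frac{1}{2qn}\sum_{i=1}^n\XX_i .\label{eq:muhat}
\end{equation}

\subsection{Linear Discriminant Analysis (LDA)}

\textbf{LDA} \cite{fisher} fits one Gaussian to each class, here with a common spherical covariance. Thus $h_S^{\mathrm{LDA}}$ assigns $\xx$ to the nearer of two estimated class centers, with ties going to $+1$. However those centers are estimated, the classifier is \emph{linear}: it outputs $+1$ exactly when $\mathbf{v}^\top\xx\ge\theta$, for some $\mathbf{v}\in\mathbb{R}^d$ (possibly zero) and $\theta\in\mathbb{R}$. We need nothing else about it.

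\begin{lem}\label{lem:lda}
Every linear classifier $h$ satisfies
\[
\err[h]\ge\frac q2+p\,\Phi(-\nu).
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:lda}.
\end{proof}

The lemma applies to $h_S^{\mathrm{LDA}}$ for each sample $S$, so no estimation error arises for LDA.

\subsection{Mixture Discriminant Analysis (MDA)}

\textbf{MDA} \cite{hastie} models each component separately. For $\mm\in\mathbb{R}^d$, let
\begin{equation}
g_{\mm}(\xx):=\operatorname*{arg\,max}_{a\in\{-1,1,3\}}w_af(\xx;a\mm),
\qquad
h_{\mm}(\xx):=\begin{cases}+1&\text{if }g_{\mm}(\xx)=1,\\-1&\text{otherwise,}\end{cases}
\label{eq:mda}
\end{equation}
where ties are resolved in the order $1,-1,3$. In other words, $h_{\mm}(\xx)=+1$ exactly when $f(\xx;\mm)$ is at least as large as both $pf(\xx;-\mm)$ and $qf(\xx;3\mm)$. This is the MDA rule of \cite{bolatov23}, and its trained version is $h_S^{\mathrm{MDA}}:=h_{\hmu}$.

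\begin{lem}\label{lem:mda}
For every $\mm\in\mathbb{R}^d$,
\[
\err[h_{\mm}]\le\frac32\,\Phi(-\nu)+\frac{2\|\mm-\bmu\|}{\sigma}.
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:mda}.
\end{proof}

\begin{rem}
Even $h_{\bmu}$ is in general not the Bayes rule for $Y$, because it takes the maximum of the two negative terms instead of their sum. However, $g_{\bmu}$ is the Bayes rule for $A$. This is why we work with the component.
\end{rem}

\section{Performance Gap between LDA and MDA}

Subtracting the two bounds and averaging over the sample gives the main result.

\begin{thm}\label{thm:main}
For all $d,n\ge1$, $\bmu\in\mathbb{R}^d$, $\sigma>0$, and $p\in(1/2,1)$,
\begin{align}
\E_{S\sim\mathcal{D}^n}\left[\err[h_S^{\mathrm{LDA}}]-\err[h_S^{\mathrm{MDA}}]\right]
&\ge\frac{1-p}{2}-\left(\frac32-p\right)\Phi(-\nu)-\frac{1}{1-p}\sqrt{\frac{d+2\nu^2}{n}}\label{eq:main}\\
&\ge\frac{1-p}{2}-\frac12\exp\left(-\frac{\|\bmu\|^2}{2\sigma^2}\right)-\frac{\sqrt{1+2\nu^2}}{1-p}\sqrt{\frac dn}.\label{eq:main2}
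\end{align}
The same holds with $h_S^{\mathrm{LDA}}$ replaced by any linear classifier chosen from $S$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Inequality \eqref{eq:main2} implies \eqref{eq:original}, for the same classifiers and the same estimator. Its exponential term is half as large, and its remainder has no logarithmic factor.

\section{Discussion on the Original Proof}

The shorter argument loses nothing against the term-by-term comparison. For known $\bmu$, the sharpest lower bound on the gap stated in closed form at the end of \cite[Appendix~A.4]{bolatov23} is $\frac12[(1-p)-(3-2p)\Phi(-\nu)]$. These are exactly the first two terms of \eqref{eq:main}.

We also avoid two steps of the original proof that need further justification. First, in \cite[Appendix~A.2]{bolatov23} the error of the trained classifier is obtained by substituting $\|\hmu\|$ for $\|\bmu\|$ in the formula for known $\bmu$. The error depends on the direction of $\hmu$ too: if $\hmu$ is orthogonal to $\bmu$, the prediction is independent of the label and the error is $1/2$. Second, in \cite[Appendix~A.4]{bolatov23} the normal density on the interval $[-\nu,\,-\nu+\ln(1/q)/(2\nu)]$ is bounded by its value at the right endpoint, which requires $\ln(1/q)\le2\nu^2$. Our lemmas cover every value of the estimate and need no relation between $q$ and $\nu$.

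\section{Conclusion}

The gap between LDA and MDA follows from the monotonicity of half-spaces along a line, the optimality of the Bayes rule, and one variance computation. The argument also shows that no other way of training a linear classifier on these features would improve on the error floor $(1-p)/2$.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Shifting a Gaussian}

Both lemmas use the standard total variation bound for Gaussians. For $\mathbf{b},\mathbf{c}\in\mathbb{R}^d$, $B\subseteq\mathbb{R}^d$, and $r:=\|\mathbf{b}-\mathbf{c}\|/(2\sigma)$,
\begin{equation}
\bigl|\Pr[\mathbf{b}+\sigma\ZZ\in B]-\Pr[\mathbf{c}+\sigma\ZZ\in B]\bigr|\le\Phi(r)-\Phi(-r)\le r.
\label{eq:shift}
\end{equation}
Indeed, for $\mathbf{b}\ne\mathbf{c}$ the integral $\int_B[f(\xx;\mathbf{b})-f(\xx;\mathbf{c})]\,d\xx$ is largest when $B$ is the set where the integrand is positive. This is the half-space of points nearer to $\mathbf{b}$ than to $\mathbf{c}$, whose probabilities under the two Gaussians are $\Phi(r)$ and $\Phi(-r)$. Exchanging $\mathbf{b}$ and $\mathbf{c}$ handles the other sign. The last inequality holds because $\Phi'\le1/\sqrt{2\pi}<1/2$.

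\subsection{Proof of Lemma~\ref{lem:lda}}\label{app:lda}

Let $h$ output $+1$ exactly when $\mathbf{v}^\top\xx\ge\theta$, and put $s_a:=\Pr[a\,\mathbf{v}^\top\bmu+\sigma\mathbf{v}^\top\ZZ\ge\theta]$. Conditioning on $A$ gives $2\err[h]=ps_{-1}+(1-s_1)+qs_3$, that is,
\[
1-2\err[h]=p\,(s_1-s_{-1})+q\,(s_1-s_3).
\]
Since $s_a$ is monotone in $a$, one of the two differences is nonpositive. The other is at most $1-2\Phi(-\nu)$ by \eqref{eq:shift}, because neighboring centers are $2\|\bmu\|$ apart. As $q<p$, we get $1-2\err[h]\le p\,(1-2\Phi(-\nu))$, which is the claim.\qed

\subsection{Proof of Lemma~\ref{lem:mda}}\label{app:mda}

For a rule $g:\mathbb{R}^d\to\{-1,1,3\}$, consider its probability of missing the component when the parameter is $\mm$:
\[
R_{\mm}(g):=\Pr[g(A\mm+\sigma\ZZ)\ne A]=1-\int w_{g(\xx)}\,f(\xx;g(\xx)\mm)\,d\xx .
\]
By \eqref{eq:mda}, the rule $g_{\mm}$ maximizes the integrand at every point, so it minimizes $R_{\mm}$. Put $\delta:=\|\mm-\bmu\|/\sigma$. Applying \eqref{eq:shift} conditionally on $A$ gives, for every $g$,
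\[
|R_{\mm}(g)-R_{\bmu}(g)|\le\E|A|\cdot\frac\delta2=\frac{(1+q)\,\delta}{2}\le\delta .
\]
Moreover, $h_{\mm}$ gets the label right whenever $g_{\mm}$ gets the component right. Hence, for every $g$,
\[
\err[h_{\mm}]\le R_{\bmu}(g_{\mm})\le R_{\mm}(g_{\mm})+\delta\le R_{\mm}(g)+\delta\le R_{\bmu}(g)+2\delta .
\]
Now take $g$ to be the nearest-center rule. That is, write $\bmu=\|\bmu\|\mathbf{u}$ with $\|\mathbf{u}\|=1$, and let $g(\xx)$ be $-1$, $1$, or $3$ according as $\mathbf{u}^\top\xx$ lies below, in, or above $[0,2\|\bmu\|]$. This rule errs with probability $2\Phi(-\nu)$ on the middle component, which has weight $1/2$, and with probability $\Phi(-\nu)$ on each outer one. Thus $R_{\bmu}(g)=\frac32\Phi(-\nu)$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We have $\E[A]=2q$ and $\E[A^2]=1+4q$, so $\Var[A]=1+4pq\le2$. Therefore the estimator \eqref{eq:muhat} is unbiased, and
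\[
\E\|\hmu-\bmu\|\le\sqrt{\E\|\hmu-\bmu\|^2}
=\frac1{2q}\sqrt{\frac{d\sigma^2+\Var[A]\,\|\bmu\|^2}{n}}
\le\frac{\sigma}{2q}\sqrt{\frac{d+2\nu^2}{n}} .
\]
For every sample $S$, Lemma~\ref{lem:lda} and Lemma~\ref{lem:mda} with $\mm=\hmu$ give
\[
\err[h_S^{\mathrm{LDA}}]-\err[h_S^{\mathrm{MDA}}]\ge\frac q2-\left(\frac32-p\right)\Phi(-\nu)-\frac{2\|\hmu-\bmu\|}{\sigma},
\]
and likewise for any other linear classifier. Taking expectations proves \eqref{eq:main}. Finally, \eqref{eq:main2} follows from $\frac32-p<1$, from $d+2\nu^2\le d(1+2\nu^2)$, and from
\[
\Phi(-\nu)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-(\nu+t)^2/2}\,dt
\le\frac{e^{-\nu^2/2}}{\sqrt{2\pi}}\int_0^\infty e^{-t^2/2}\,dt=\frac12\,e^{-\nu^2/2}.
\]
This completes the proof.\qed

\end{document}
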